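# Phase transition of Gibbs sampling in compressed sensing with scale-mixture priors at low density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagano and Hukushima asked for a prior that improves on the horseshoe in compressed sensing and can still be sampled efficiently. We determine how far this can go for noiseless Gaussian observations of a Gauss–Bernoulli signal of sufficiently small density $\rho$, with efficiency measured from the worst initial state. Let the number of observations be $2c\rho N\ln(1/\rho)$. There is a transition at $c_*\approx0.214$. Below it, every exchangeable Gaussian scale mixture with scales between $e^{-o(N)}$ and $e^{o(N)}$ has a free-energy barrier. This barrier traps every Gibbs sampler that alternates between the signal and the scales for $e^{\rho N}$ steps. Above it, we construct an exchangeable, non-i.i.d. prior whose Gibbs sampler reaches any fixed relative accuracy in $O(N)$ steps from every initial state.

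## I. Introduction

Compressed sensing (CS) recovers $N$ parameters, a fraction $\rho$ of which are nonzero, from $M=\alpha N<N$ linear observations. For small $\rho$ it is convenient to write

$$\alpha=2c\,\rho\ln(1/\rho) \tag{1}$$

and to compare methods by the constant $c$ that they need. With Gaussian observations, $l_1$ regularization needs $c=1$ [1].

Hierarchical priors offer a way to lower this constant. Each parameter is Gaussian with its own random scale, and the half-Cauchy distribution for the scales gives the horseshoe prior [2]. Given the scales, the posterior is Gaussian. It can therefore be explored by a Gibbs sampler that redraws all the parameters at once and then updates the scales [3,4].

Nagano and Hukushima [5] analyzed the zero-temperature limit of such priors by the replica method. Their phase boundary depends on the prior of the scales through one number, which is $\kappa=\mathbb E[u(\lambda^*)]/u_0$ in their notation. With $\xi\sim\mathcal N(0,1)$, the boundary can be rewritten as

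$$\alpha_c=\min_{\theta\ge0}\left\{\rho(1+\kappa\theta^2)+(1-\rho)\,\mathbb E(|\xi|-\theta)_+^2\right\}.$$

As $\rho\to0$ this gives $c=\kappa$, and their horseshoe has $\kappa\approx0.622$. A smaller global scale makes $\kappa$ as small as we like. The problem they leave open is to make it small while keeping the sampling efficient.

Several results suggest an obstruction. Replica calculations find metastable states for the horseshoe with a small global scale [6], for the log-sum penalty [7], and for the true prior of the signal [8]. Rigorous limits are known for convex penalties [9] and for first-order methods with a bounded number of iterations [10]. Overlap gaps and free-energy barriers obstruct local algorithms in particular discrete models, including sparse regression with binary signals [11–13]. In the other direction, Ref. [14] proves rapid mixing of a chain on supports under a minimum-signal condition, without a sharp constant. These results leave open what an arbitrary, mismatched prior can achieve with a sampler that moves all coordinates at once.

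In this paper we find the best constant over all exchangeable scale mixtures with a subexponential range of scales, when the sampler must succeed from every initial state. It is $c_*\approx0.214$. Thus the horseshoe constant can be improved by a factor of about $2.9$, and by no more. The lower bound uses a symmetry of the posterior and never computes its free energy. It therefore needs no assumption of replica symmetry.

Section II defines the priors and the samplers. Section III states the results and derives the lower bound from a barrier estimate. Section IV constructs a prior that attains the bound, and Sec. V discusses the scope of the results. Appendices A, B, and C prove the estimates.

## II. Problem settings and formulation

### A. Compressed sensing with scale-mixture priors

We observe $X$ and $y=Xw_0$. The entries of $X\in\mathbb R^{M\times N}$ are independent $\mathcal N(0,1)$; their normalization has no effect on the posterior. Independently of $X$, the entries of $w_0$ are i.i.d. with law $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$. We write

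$$k=\rho N,\qquad L=\ln(1/\rho),\qquad M=2ckL,\qquad S=\operatorname{supp}w_0,$$

and suppress rounding to integers. As in Ref. [5], $N\to\infty$ at fixed $\rho$. "With high probability" (w.h.p.) refers to $(X,w_0)$ in this limit.

A prior is specified by an auxiliary variable $\vartheta\sim\Pi$ and scales $\lambda_i=\lambda_i(\vartheta)$, with

$$w\mid\vartheta\sim\mathcal N(0,\Lambda),\qquad \Lambda=\operatorname{diag}(\lambda_1^2,\dots,\lambda_N^2).$$

It may depend on $N$, $M$, and $\rho$. We call a sequence of priors *admissible* if

1. the law of $(\lambda_1,\dots,\lambda_N)$ is invariant under permutations, and
2. $e^{-r_N}\le\lambda_i\le e^{r_N}$ for some $r_N=o(N)$.

After truncation to this range, the definition covers every prior of the local scales, with a fixed or random global scale. It also covers the tempered priors of Ref. [5] up to inverse temperature $e^{o(N)}$.

Put $\Sigma=X\Lambda X^\top$ and $Q=y^\top\Sigma^{-1}y$. Let $\mu_\vartheta$ be $\mathcal N(0,\Lambda)$ conditioned on $Xw=y$, and let $p(w)$ be the marginal prior density. The posterior probability of a set $F\subset\mathbb R^N$ is proportional to

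$$Z(F)=\int_F p(w)\,\delta(y-Xw)\,dw=\int\Pi(d\vartheta)\,\frac{e^{-Q/2}}{\sqrt{\det(2\pi\Sigma)}}\,\mu_\vartheta(F). \tag{2}$$

### B. Gibbs samplers

One step of a *Gibbs sampler* has two parts.

1. Update $\vartheta$ by any Markov kernel that preserves the conditional law of $\vartheta$ given $w$. The kernel may depend on $w$, $X$, and $y$.
2. Draw a new $w$ from $\mu_\vartheta$.

This is the noiseless form of the scheme in Refs. [3,4]. We write $w^\ell$ for the sample after $\ell$ steps.

We use two standard bounds on the singular values $s_i$ of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge\max(2n_2,8)$ (Ref. [16], and Ref. [17], Proposition 10.4):

$$\mathbb P\Big(\max_i|s_i-\sqrt{n_1}|>\sqrt{n_2}+x\Big)\le2e^{-x^2/2},\qquad \mathbb P\big(s_{\min}\le x\sqrt{n_1}\big)\le(2ex)^{n_1/2}. \tag{3}$$

## III. Analytical results

Define

$$V(t)=\mathbb E\big[\xi^2\,\mathbf 1\{|\xi|\le t\}\big],\qquad c_*=\max_{t>0}\frac{V(t)}{t^2}\approx0.214. \tag{4}$$

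The maximum is attained at $t_*\approx1.369$, where $V_*=V(t_*)\approx0.401$.

**Theorem 1.** *Let $0<c<c_*$. There is $\rho_0(c)>0$ such that the following holds for every $\rho<\rho_0$ and every admissible sequence of priors. W.h.p. there is an initial distribution from which every Gibbs sampler satisfies, with probability at least $1-e^{-k/2}$,*

$$\|w^\ell-w_0\|^2\ge\tfrac13\|w_0\|^2\quad\text{for all }\ell\le e^{k}.$$

In particular, if the posterior gives probability at least $1/2$ to a relative squared error below $1/3$, then the mixing time exceeds $e^{\rho N}$.

**Theorem 2.** *Let $c>c_*$ and $0<\delta<1$. For every $\rho<\rho_0(c,\delta)$ there are admissible priors and a Gibbs sampler, with polynomially many arithmetic operations per step, such that w.h.p.:*

1. *The posterior probability of $\|w-w_0\|^2\le\delta\|w_0\|^2$ is at least $1-\delta$.*
2. *From every initial state, with probability tending to one, the sampler draws such a $w$ within $O(N)$ steps, at a stopping time computed from the data.*
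3. *One linear program, solved at that time, returns $w_0$ exactly.*

The constant has a simple interpretation. Suppose that the components larger than $t$ have been found. The others act as noise of variance $kV(t)$ in each observation. A component of size $t$ then stands out from the zero components when $Mt^2/(kV(t))>2L$, that is, when $ct^2>V(t)$. The same thresholding picture underlies Bayes-optimal message passing at low density [8,15]. Theorem 1 shows that no admissible prior avoids the resulting barrier. Theorem 2 shows that a suitable prior removes all other traps.

To locate the barrier, let $c<c_*$ and fix $0<\epsilon\le0.01$ such that

$$(1+\epsilon)\,c\,t_*^2\le(1-3\epsilon)(1-4\epsilon)^2(V_*-2\epsilon). \tag{5}$$

Put

$$m=\epsilon k,\qquad K=kL^6,\qquad S_-=\{i\in S:|w_{0,i}|\le t_*\}.$$

W.h.p. $|S|\le2k$ and $|S_-|\le k$. Since $t_*^2<2$, w.h.p. also

$$\|w_{0,S_-\setminus J}\|^2\ge(V_*-2\epsilon)k\quad\text{whenever }|J|\le m. \tag{6}$$

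Let $|w|_{(j)}$ denote the $j$th largest modulus of the entries of $w$. Our order parameter is

$$\psi(w)=|w_{S_-}|_{(m)}-\big(L\,|w|_{(2K)}-\epsilon\big)_+ .$$

It measures how far $m$ of the small true components rise above the background, and it is $(L+1)$-Lipschitz. The *trap* and its *wall* are

$$A=\{\psi\le\epsilon\},\qquad B=\{\epsilon<\psi\le2\epsilon\}.$$

**Proposition 3.** *Under the assumptions of Theorem 1, w.h.p. $Z(A)>0$ and $Z(B)\le e^{-2k}Z(A)$.*

The proof occupies Appendices A and B.

*Proof of Theorem 1.* We first check that the trap is far from $w_0$. Let $w\in A$. If $L|w|_{(2K)}\le\epsilon$, then fewer than $m$ indices of $S_-$ have $|w_i|>\epsilon$. Equation (6) gives

$$\|w-w_0\|^2\ge\big(\sqrt{V_*-2\epsilon}-\epsilon\big)^2k\ge0.35k.$$

Otherwise at least $K$ indices outside $S$ have $|w_i|>\epsilon/L$, and $\|w-w_0\|^2\ge K\epsilon^2/L^2\ge k$ for small $\rho$. Finally, $\|w_0\|^2/k\to1$.

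Next we show that a Gaussian draw cannot jump over the wall. For independent standard Gaussian vectors $g,g'$ and a Lipschitz function $f$, the Maurey–Pisier inequality [18] states that

$$\mathbb E|f(g)-f(g')|\le\sqrt{\pi/2}\;\mathbb E\|\nabla f(g)\|.$$

The covariance of $\mu_\vartheta$ is at most $e^{2r_N}I$. Applying the inequality to $\psi$ clipped to $[\epsilon,2\epsilon]$ gives

$$\mu_\vartheta(A)\,\mu_\vartheta(A^c)\le\Big(1+\frac{(L+1)e^{r_N}}{\epsilon}\Big)\mu_\vartheta(B). \tag{7}$$

In the stationary chain, $w^\ell$ and $w^{\ell+1}$ are independent with law $\mu_\vartheta$, given the value of $\vartheta$ drawn between them. The stationary probability of a step from $A$ to $A^c$ is thus the posterior mean of the left side of Eq. (7).

Start the chain from the posterior conditioned on $w\in A$. By a union bound over the steps, it leaves $A$ within $e^k$ steps with probability at most $e^{k+o(N)}Z(B)/Z(A)\le e^{-k/2}$. ∎

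## IV. A prior that attains the bound

We use two scales, as in the continuous spike-and-slab prior [19]. The smaller scale plays the role of a temperature. It is part of the state, as in simulated tempering [20], and we tie it to the number of large scales. The weights are chosen so that a set of coordinates loses members whenever it fits much worse than the best set of its size.

For $0<f\le1$, define $t(f)$ by $\mathbb P(|\xi|>t(f))=f$, and put $\mathcal E(f)=V(t(f))$, with $\mathcal E(0)=1$. This is the signal energy that remains after the largest fraction $f$ of the nonzero components is removed. By Eq. (4),

$$-\mathcal E'(f)=t(f)^2\ge\mathcal E(f)/c_*. \tag{8}$$

The prior has constants $f_1\in(0,1)$ and $\eta,\zeta,a>0$. For $0\le n\le f_1k$, set

$$a_n=a\Big(1+\frac1{\zeta k}\Big)^n,\qquad \sigma_n^2=\frac{\rho}{2a_n},\qquad \bar R_n=\mathcal E(n/k)+\eta,\qquad g_n=\sum_{j<n}(a_{j+1}-a_j)\bar R_j .$$

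The auxiliary variable is a set $\Gamma\subset\{1,\dots,N\}$ of size $n\le f_1k$, with

$$\Pi(\Gamma)\propto N^{n/2}\sigma_n^M e^{Mg_n},\qquad \lambda_i^2=\sigma_n^2\Big(1+\frac N\alpha\,\mathbf 1\{i\in\Gamma\}\Big). \tag{9}$$

This prior is admissible. The sampler picks a uniform index $i$ and redraws its membership in $\Gamma$ given $w$ and the other memberships. It then redraws $w$.

Let $P=X^\top(XX^\top)^{-1}X$ and $G=P/\alpha$. Define the residual

$$R(\Gamma)=\frac1k\min_{x\in\mathbb R^\Gamma}\Big\{(w_0-x)^\top G(w_0-x)+\frac{\|x\|^2}{N}\Big\}, \tag{10}$$

which depends only on $X$ and $y$. The Woodbury identity gives $Q=2Ma_nR(\Gamma)$, and $\det\Sigma=\sigma_n^{2M}N^n\det(XX^\top)\det(G_{\Gamma\Gamma}+I/N)$. The posterior of $\Gamma$ is therefore

$$\varpi(\Gamma)\propto\det(G_{\Gamma\Gamma}+I/N)^{-1/2}\exp\big\{M[g_n-a_nR(\Gamma)]\big\}. \tag{11}$$

After the first step, the sets $\Gamma$ form a Markov chain that is reversible with respect to $\varpi$. Let $W$ be its transition matrix. We stop the chain when it enters

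$$\mathcal T=\{\Gamma:R(\Gamma)\le\mathcal E(f_1)+2\eta\}.$$

**Proposition 4.** *Let $c>c_*$ and $0<\delta<1$. One can choose $f_1,\eta,\zeta,a$, depending only on $c$ and $\delta$, so that for every small $\rho$ the following hold w.h.p., with $C_\rho$ independent of $N$.*

*(a) Every $\Gamma\notin\mathcal T$ has at least $\zeta k/2$ neighbors $\Gamma'$, differing from it in one index, with $\varpi(\Gamma')\ge\rho^{-2}\varpi(\Gamma)$ and $W(\Gamma,\Gamma')\ge1/(C_\rho N)$. Also $\min\varpi\ge e^{-C_\rho N}$.*

*(b) Uniformly over $\Gamma\in\mathcal T$, $\mu_\Gamma(\|w-w_0\|^2>\delta\|w_0\|^2)\to0$.*

*(c) For every $\Gamma\in\mathcal T$, $w_0$ is the unique minimizer of $\|w_{\Gamma^c}\|_1$ subject to $Xw=y$.*

The proof is in Appendix C.

*Proof of Theorem 2.* Let $u$ be a function that vanishes on $\mathcal T$, and let $\mathcal D(u)=\langle u,(I-W)u\rangle_\varpi$ be its Dirichlet form. Average the inequality $u(\Gamma)^2\le2u(\Gamma')^2+2(u(\Gamma)-u(\Gamma'))^2$ over the neighbors in (a), and sum against $\varpi(\Gamma)$. Each $\Gamma'$ occurs at most $N$ times, so

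$$\|u\|_\varpi^2\le\frac{4\rho}{\zeta}\|u\|_\varpi^2+\frac{8C_\rho}{\zeta\rho}\mathcal D(u).$$

For $\rho\le\zeta/8$, the largest eigenvalue of $W$ restricted to $\mathcal T^c$ is thus at most $1-\gamma$, where $\gamma=\zeta\rho/(16C_\rho)$. This matrix is nonnegative, so the same bound holds for its spectral radius. The chain started at $\Gamma$ avoids $\mathcal T$ for $\ell$ steps with probability at most $\varpi(\Gamma)^{-1/2}e^{-\gamma\ell}$. It therefore stops within $O(N)$ steps with probability tending to one. Statements 2 and 3 follow from (b) and (c).

The same count of neighbors gives $\varpi(\mathcal T^c)\le2\rho/\zeta$. Together with (b), this proves statement 1. ∎

## V. Summary and discussion

At low density, Gibbs sampling with an admissible prior can succeed from every initial state above $\alpha\approx0.428\,\rho\ln(1/\rho)$ and cannot do so below. The corresponding coefficients are $2$ for $l_1$ regularization and $1.244$ for the replica boundary of the horseshoe. For a prior with $\kappa<c_*$, the formula of Ref. [5] predicts recovery in the window $\kappa<c<c_*$. In this window, every admissible version of that prior either fails to recover the signal or mixes exponentially slowly.

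The results have four limitations.

- They are asymptotic in $\rho$. The proofs require a very small $\rho_0$ and say nothing about moderate densities.
- Theorem 1 starts the chain in equilibrium inside the trap. We have not proved that every uninformed initialization falls into it.
- Theorem 1 does not cover collapsed updates, which move the scales with $w$ integrated out [21]. It is not a lower bound for arbitrary algorithms.
- The prior (9) is tuned to the Gaussian amplitudes and has dependent scales. For i.i.d. local scales the lower bound applies, but we do not know whether it is attained.

It is natural to ask whether the optimal boundary at fixed $\rho$ is the spinodal line of Ref. [8].

## Appendix A: The sparse part of the wall

We cover $B$ by three sets. Let $B_3$ be its part with $\|w\|>Ne^{2r_N}$, let $B_2$ be its part with $L|w|_{(2K)}>\epsilon$, and let $B_1$ be the rest. Proposition 3 follows from

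$$Z(B_1)\le e^{-3k}Z(A\cup B),\qquad Z(B_2)+Z(B_3)\le e^{-3k}Z(A),\qquad Z(A)>0. \tag{A1}$$

Here we prove the first inequality. The idea is to fix the overlap of $w$ with the components that it has not found. On such a slice these components act as independent noise, which hides the components that $w$ has found.

Condition on a signal with the typical properties listed in Sec. III. By Eq. (3), w.h.p. $\|X\|\le2\sqrt N$ and $s_{\min}(X_{S^c})\ge\sqrt N/2$.

**Slices.** Fix $J\subset S_-$ with $|J|=m$, and put

$$b=w_{0,S_-\setminus J},\qquad\theta(w)=\langle b,w\rangle/\|b\|^2 ,$$

where $b$ is extended by zeros. If $w\in B_1$ and $J$ indexes its $m$ largest entries in $S_-$, then

$$|w_i|>\epsilon\ \text{ on }J,\qquad |w_i|\le2\epsilon\ \text{ on }S_-\setminus J,\qquad|\theta(w)|\le4\epsilon. \tag{A2}$$

The last bound follows from Eq. (6) and the Cauchy–Schwarz inequality.

Cover $[-4\epsilon,4\epsilon]$ by intervals $[\theta_0,\theta_0+\Delta]$ with $|\theta_0|\le4\epsilon$ and $\Delta=N^{-2}e^{-4r_N}$. There are at most $2^ke^{o(N)}$ pairs $(J,\theta_0)$. Let $B_1(J,\theta_0)$ be the corresponding part of $B_1$.

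For one such pair, put

$$z=Xb,\qquad\tilde X=X-zb^\top/\|b\|^2,\qquad\tilde y=y-\theta_0z,$$

and define

$$\Omega=\big\{w:\ |w_i|\le2\epsilon\text{ on }S_-\setminus J,\ \ \theta(w)\in[\theta_0,\theta_0+\Delta],\ \ \|w\|\le2Ne^{2r_N}\big\}.$$

Let $\tilde Z$ be the measure $p(w)\,\delta(\tilde y-\tilde Xw)\,dw$ restricted to $\Omega$. Define the list $\mathcal L(w)=\{i:|w_i|>|w|_{(2K)}\}$, which has fewer than $2K$ elements. Set

$$F=\tilde Z(J\subset\mathcal L)/\tilde Z(\Omega),$$

with $F=0$ if the denominator vanishes.

**The set $J$ is hidden on a slice.** We claim that

$$\mathbb E F\le e^{-\epsilon^3kL}. \tag{A3}$$

We compare with a null model, a standard device for information-theoretic bounds in regression [22]. The vector $z$ is independent of $\tilde X$, and

$$\tilde y=\tilde X_{S\setminus S_-}w_{0,S\setminus S_-}+v,\qquad v=\tilde X_Jw_{0,J}+(1-\theta_0)z .$$

Under the null law $\mathbb P_0$, replace $v$ by a Gaussian vector of the same variance that is independent of $\tilde X$. This law, the density $p$, and the set $\Omega$ are all invariant under permutations of $U=S^c\cup J$. Hence every $m$-subset of $U$ is equally likely to lie in the list, and for small $\rho$

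$$\mathbb E_0F\le(2K/|U|)^m\le e^{-(1-\epsilon)mL}.$$

The likelihood ratio $\mathcal R=d\mathbb P/d\mathbb P_0$ is that of $M$ independent Gaussian pairs with correlation $r$ against uncorrelated pairs, where

$$-\ln(1-r^2)=\ln\Big(1+\frac{\|w_{0,J}\|^2}{(1-\theta_0)^2\|b\|^2}\Big)\le\frac{mt_*^2}{(1-4\epsilon)^2(V_*-2\epsilon)k}.$$

A Gaussian integral and Eq. (5) give

$$\mathbb E_0\mathcal R^{1+\epsilon}=\big[(1-r^2)^{\epsilon}(1-\epsilon^2r^2)\big]^{-M/2}\le(1-r^2)^{-\epsilon(1+\epsilon)M/2}\le e^{\epsilon(1-3\epsilon)mL}.$$

Since $0\le F\le1$, Hölder's inequality yields

$$\mathbb EF\le\big(\mathbb E_0\mathcal R^{1+\epsilon}\big)^{\frac1{1+\epsilon}}\big(\mathbb E_0F\big)^{\frac\epsilon{1+\epsilon}}\le e^{-2\epsilon^2mL/(1+\epsilon)}.$$

This proves Eq. (A3). By Markov's inequality and a union bound, w.h.p. $F\le e^{-\epsilon^3kL/2}$ for all pairs $(J,\theta_0)$, provided that $\rho$ is small.

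**Return to the posterior.** Let $d$ be the shortest vector supported on $S^c$ with $Xd=z$. Then $\|d\|\le4\|w_0\|\le\sqrt N$. Consider the shear

$$w'=w+(\theta(w)-\theta_0)\,d .$$

It fixes the coordinates in $S$ and preserves volume, since $\theta(d)=0$. It also satisfies $\tilde y-\tilde Xw'=y-Xw$.

For $w'\in\Omega$ we have $\|w'-w\|\le\Delta\sqrt N$. Admissibility gives $\|\nabla\ln p(w)\|\le e^{2r_N}\|w\|$, so $1/2\le p(w')/p(w)\le2$. The image of $Z$ under the shear is therefore within a factor $2$ of $\tilde Z$ on $\Omega$. Two inclusions complete the comparison.

- If $w\in B_1(J,\theta_0)$, then Eq. (A2) and $|w|_{(2K)}\le\epsilon/L$ show that $w'\in\Omega$ and $J\subset\mathcal L(w')$.
- If $w'\in\Omega$ and $J\not\subset\mathcal L(w')$, then some $i\in J$ has $|w_i|\le|w|_{(2K)}+\epsilon\le2\epsilon+(L|w|_{(2K)}-\epsilon)_+$. Fewer than $m$ entries in $S_-$ exceed this last value, so $w\in A\cup B$.

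Consequently

$$Z(B_1(J,\theta_0))\le\frac{4F}{1-F}\,Z(A\cup B)\le8e^{-\epsilon^3kL/2}Z(A\cup B).$$

Summing over the pairs proves the first inequality of Eq. (A1) for small $\rho$.

## Appendix B: The spread part of the wall

We compare $A$, $B_2$, and $B_3$ with a measure on the scales that does not depend on $w_0$. Write $s=\lambda_{(K)}$ and $s'=\lambda_{(4K)}$. Let $I_\lambda$ index the $4K$ largest scales, with ties broken by index. Put

$$q=\frac{70Mk}{Ks^2},\qquad \Pi_*(d\vartheta)=\frac1{Z_*}\,\frac{e^{-q/2}}{\sqrt{\det(2\pi\Sigma)}}\,\Pi(d\vartheta),$$

where $Z_*$ is the normalizing constant. All inequalities below hold for small $\rho$ and large $N$.

**Typical scales under $\Pi_*$.** W.h.p., for all sets $T$ of size $K$,

$$s_{\min}(X_T)\ge\sqrt N/C_\rho,\qquad\operatorname{tr}(X_TX_T^\top)^{-1}\le17M/K. \tag{B1}$$

The first bound follows from Eq. (3) and a union bound over $2^N$ sets. For the second, the function $[\sum_i(\sqrt K/2-s_i(X_T))_+^2]^{1/2}$ is $1$-Lipschitz in $X_T$ and has median zero. By Gaussian concentration it is w.h.p. at most $2\sqrt N$ for all $T$. Thus at most $64N/K$ singular values lie below $\sqrt K/4$. They contribute $O(1/N)$ to the trace, and the others contribute at most $16M/K$.

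Fix $X$ and $\vartheta$, and let $T$ index the $K$ largest scales. Then

$$s^2Q\le w_0^\top X^\top(X_TX_T^\top)^{-1}Xw_0 .$$

Over $w_0$, the right side has mean at most $68Mk/K$ and variance $O(N)$, by Eq. (B1) and $\|X\|\le2\sqrt N$. Hence $Q>q$ has probability $O(1/N)$. Also $|S\cap I_\lambda|$ is binomial, and it reaches $m/2$ with probability at most $(8eK\rho/m)^{m/2}\le e^{-\epsilon kL/4}$.

Since $\Pi_*$ does not depend on $w_0$, Markov's inequality shows that w.h.p.

$$\Pi_*(Q>q)\le\tfrac14,\qquad\Pi_*(|S\cap I_\lambda|\ge m/2)\le e^{-\epsilon kL/8}. \tag{B2}$$

**Two Gaussian estimates.** Under $\mu_\vartheta$, the vector $(w_i/\lambda_i)$ has a mean of squared norm $Q$. Its covariance is the identity minus a projection of rank $M$. For any set $T$, the mean of $\exp(\frac14\sum_Tw_i^2/\lambda_i^2)$ is therefore at most $2^{|T|/2}e^{Q/2}$. This gives

$$e^{-Q/2}\,\mu_\vartheta\Big(\sum_{i\in T}w_i^2/\lambda_i^2\ge x\Big)\le2^{|T|/2}e^{-x/4}. \tag{B3}$$

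Next, if $|w|_{(2K)}\le s'/200$, then $2K$ indices of $I_\lambda$ have $|w_i|/\lambda_i\le1/200$. On any $2K$ indices, the covariance has at least $2K-M\ge K$ eigenvalues equal to one. Shifting a Gaussian can only lower the mass of a centered ball, so

$$\mu_\vartheta\big(|w|_{(2K)}\le s'/200\big)\le2^{4K}\,\mathbb P(\chi_K^2\le K/20000)\le e^{-K}. \tag{B4}$$

Suppose that $w\notin A$. Then $m$ indices of $S$ have $|w_i|>\max(\epsilon,L|w|_{(2K)})$. If $|S\cap I_\lambda|<m/2$ and the event in Eq. (B4) fails, then half of these indices have $|w_i|/\lambda_i\ge\max(\epsilon/s,L/200)$. In that case

$$\sum_{i\in S}\frac{w_i^2}{\lambda_i^2}\ge\frac m4\Big(\frac{\epsilon^2}{s^2}+\frac{L^2}{200^2}\Big)\ge2q+8kL,$$

because $M/K\to0$ as $\rho\to0$. Applying Eq. (B3) with $T=S$ gives

$$e^{-Q/2}\mu_\vartheta(A^c)\le e^{-Q/2}\big(\mathbf 1\{|S\cap I_\lambda|\ge m/2\}+e^{-K}\big)+e^{-q/2-kL}. \tag{B5}$$

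**Mass of the trap.** If $Q\le q$ and $|S\cap I_\lambda|<m/2$, then Eq. (B5) gives $e^{-Q/2}\mu_\vartheta(A)\ge e^{-q/2}/2$. By Eqs. (2) and (B2),

$$Z(A)\ge Z_*/4>0. \tag{B6}$$

**Mass of $B_2$ and $B_3$.** First let $s\le L^{-2}$. A point of $B_2$ has $K$ indices with $|w_i|>\epsilon/L$ and $\lambda_i\le s$. By Eq. (B3),

$$e^{-Q/2}\mu_\vartheta(B_2)\le\binom NK2^{K/2}\exp\Big(-\frac{K\epsilon^2}{4L^2s^2}\Big)\le e^{-q/2-K}.$$

Here we used $\binom NK2^{K/2}\le e^{KL}$ and $K\epsilon^2/(4L^2s^2)\ge q/2+2KL$.

If instead $s>L^{-2}$, then $q\le k$, and Eq. (B5) gives

$$e^{-Q/2}\mu_\vartheta(B_2)\le e^{-q/2}\big[e^k\,\mathbf 1\{|S\cap I_\lambda|\ge m/2\}+e^{k-K}+e^{-kL}\big].$$

Finally, $q\le Ne^{2r_N}$ for all scales. Equation (B3) with all $N$ indices gives

$$e^{-Q/2}\mu_\vartheta(B_3)\le2^{N/2}\exp(-N^2e^{2r_N}/4)\le e^{-q/2-N}.$$

Integrating these bounds and using Eq. (B2), we find $Z(B_2)+Z(B_3)\le e^{-4k}Z_*$. Together with Eq. (B6), this completes Eq. (A1) and the proof of Proposition 3. ∎

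## Appendix C: Landscape of the constructed prior

In this appendix, $o_\rho(1)$ denotes a quantity that vanishes when $N\to\infty$ and then $\rho\to0$, uniformly over the sets involved. Constants $C$ depend only on $c$ unless stated otherwise. We write

$$\Gamma=J\cup T,\quad J\subset S,\quad T\subset S^c,\qquad\phi=|T|/k,\qquad E_J=\|w_{0,S\setminus J}\|^2/k .$$

**Uniform estimates.** W.h.p. $|S|/k\to1$, and the empirical law of the nonzero entries converges to $\mathcal N(0,1)$ together with its second moment. W.h.p. also

$$C^{-1}I\preceq G_{UU}\preceq CI\qquad(|U|\le3k), \tag{C1}$$

$$\|G_{S\cup T,S\cup T}-I\|\le C\sqrt\phi+o_\rho(1)\qquad(\phi\le1), \tag{C2}$$

$$E_J\,e^{-\phi/c}-o_\rho(1)\le R(\Gamma)\le E_J+o_\rho(1)\qquad(|\Gamma|\le k). \tag{C3}$$

To prove these, note that the eigenvalues of $XX^\top/N$ are $1+o_\rho(1)$. The quadratic forms of $G$ and $X^\top X/M$ thus agree up to a factor $1+o_\rho(1)$. Equations (C1) and (C2) follow from Eq. (3) by union bounds, since there are at most $e^{CM}$ sets $U$ and $e^{\phi kL+O(k)}$ sets $T$.

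The upper bound in Eq. (C3) follows by taking $x=w_{0,J}$ in Eq. (10). For the lower bound, the vector $X_{S\setminus J}w_{0,S\setminus J}$ has squared norm $Mk(E_J+o_\rho(1))$ and is independent of $X_\Gamma$. The fraction of its squared norm orthogonal to the columns of $X_\Gamma$ has the law $\mathrm{Beta}(\frac{M-n}2,\frac n2)$. This fraction is at most $z$ with probability at most $z^{(M-n)/2}e^{o_\rho(1)M}$. A union bound over the $e^{M\phi/(2c)+o_\rho(1)M}$ pairs $(J,T)$ finishes the proof.

**Accuracy of a draw.** Let $x$ be the minimizer in Eq. (10). By Eq. (C1),

$$\|x-w_0\|^2\le CkR(\Gamma). \tag{C4}$$

Under the prior, $w$ is the sum of a $\mathcal N(0,\sigma_n^2I)$ vector and an independent Gaussian vector $v$ supported on $\Gamma$. Conditioning on $y$ gives

$$v\sim\mathcal N\Big(x,\frac{\sigma_n^2}{\alpha}(G_{\Gamma\Gamma}+I/N)^{-1}\Big),\qquad w-w_0=(I-P)(v-w_0+\sigma_ng),$$

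where $g$ is an independent standard Gaussian vector. For small $\rho$ it follows that

$$\mathbb E_{\mu_\Gamma}\|w-w_0\|^2\le(CR(\Gamma)+1/a)\,k. \tag{C5}$$

The covariance of $w$ is bounded independently of $N$. Part (b) therefore follows from Gaussian concentration once $C(\mathcal E(f_1)+2\eta)+1/a\le\delta/2$.

**Exact recovery.** This is the usual argument for $l_1$ minimization with a partly known support [23]. Fix a small $\nu>0$. If $f_1$ is close to one and $\eta$ is small, then Eq. (C3) forces $E_J$ to be small for all $\Gamma\in\mathcal T$. Hence $|S\setminus J|\le\nu k$ and, because $|\Gamma|\le k$, also $|T|\le2\nu k$.

Let $w_0+v$ be a minimizer in part (c). Then $Gv=0$ and $\|v_{(S\cup T)^c}\|_1\le\|v_{S\setminus J}\|_1$. Split $(S\cup T)^c$ into blocks $T_1,T_2,\dots$ of size $\nu k$, in decreasing order of $|v_i|$, and let $v^0=v_{S\cup T\cup T_1}$. Then

$$\sum_{j\ge2}\|v_{T_j}\|\le\frac{\|v_{S\setminus J}\|_1}{\sqrt{\nu k}}\le\|v^0\| .$$

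For small $\nu$, Eq. (C2) gives $0=(v^0)^\top Gv\ge\frac23\|v^0\|^2-\frac13\|v^0\|^2$. Thus $v=0$, which proves part (c). We now fix $f_1$.

**Uphill moves.** Put $h_i=x_i$ for $i\in\Gamma$ and $h_i=(G(w_0-x))_i$ otherwise. Let

$$\gamma_i=G_{ii}+1/N=1+o_\rho(1),\qquad D=(R(\Gamma)-\bar R_n)/\zeta .$$

By changing the single coordinate $i$ in Eq. (10), we see that adding $i$ lowers $kR$ by at least $h_i^2/\gamma_i$. Likewise, removing $i$ raises $kR$ by at most $\gamma_ih_i^2$. The quantity $g_n-a_nR$ in Eq. (11) therefore increases by at least

$$\frac{a_n}k\Big(\frac{h_i^2}{\gamma_i}-D\Big)\ \text{ for an addition},\qquad\frac{a_{n-1}}k\Big(D-\frac{\bar R_{n-1}-\bar R_n}{\zeta}-\gamma_ih_i^2\Big)\ \text{ for a removal}.$$

Call an addition *good* if $n<f_1k$ and $h_i^2/\gamma_i\ge D+\zeta$. Call a removal *good* if $\gamma_ih_i^2\le D-2\zeta$. These definitions do not involve $a$.

By Eq. (C1), one move changes the determinant in Eq. (11) by a bounded factor. Also $\bar R_{n-1}-\bar R_n\to0$ uniformly as $N\to\infty$. A good move thus raises $\ln\varpi$ by at least $2ca\zeta L-C$. This exceeds $2L$ if $a\ge2/(c\zeta)$ and $\rho$ is small.

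**Lemma 5.** *For every sufficiently small $\eta$ there is $\zeta>0$ such that, for every small $\rho$, w.h.p. each $\Gamma\notin\mathcal T$ has at least $\zeta k$ good moves.*

*Proof.* Here $C$ may also depend on $f_1$. Suppose that the claim fails for some small $\eta$. Then there is a sequence with $\zeta\to0$, $\rho\to0$, and $N\to\infty$ along which the uniform estimates hold with vanishing errors and some $\Gamma\notin\mathcal T$ has only $o(k)$ good moves.

Pass to a subsequence on which $n/k$, $|T|/k$, $E_J$, $R(\Gamma)$, and $D$ converge. Denote the limits by $f$, $\phi$, $E$, $R_\infty$, and $D_\infty\in[-\infty,\infty]$.

*Step 1: the state lies on the curve $\bar R$.* If $f=0$, then $R_\infty\le1=\mathcal E(0)$. If $f>0$, then $\sum_\Gamma h_i^2=\|x\|^2\le Ck$ and the scarcity of good removals give $D_\infty<\infty$. In both cases $R_\infty\le\mathcal E(f)+\eta$.

Since $\Gamma\notin\mathcal T$, this forces $f<f_1$, so additions are allowed. The scarcity of good additions gives $D_\infty\ge0$. We conclude that

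$$R_\infty=\mathcal E(f)+\eta,\qquad 0<f<f_1,\qquad 0\le D_\infty<\infty. \tag{C6}$$

Apart from $o(k)$ indices, $h_i^2\ge D_\infty-o(1)$ inside $\Gamma$ and $h_i^2\le D_\infty+o(1)$ outside it.

*Step 2: there are few false coordinates.* By Eq. (8), $E\ge\mathcal E(f-\phi)\ge\mathcal E(f)e^{\phi/c_*}$. Equations (C3) and (C6) then give

$$\mathcal E(f)+\eta\ge E\,e^{-\phi/c}\ge\mathcal E(f)\,e^{\phi(1/c_*-1/c)}.$$

Since $c>c_*$, we obtain $\phi\le C\eta$ and $E\le\mathcal E(f)+C\eta$.

*Step 3: the fields are close to the signal.* Put $v=w_0-x$. It is supported on $S\cup T$ and has norm at most $C\sqrt k$. The minimization in Eq. (10) gives $(Gv)_\Gamma=x/N$. Thus $h_i-w_{0,i}=(Gv-v)_i-x_i/N$ for every $i\in S$, and Eq. (C2) yields

$$\|h_S-w_{0,S}\|^2\le(C\phi+o(1))\,k. \tag{C7}$$

Next compare the values of the quadratic function in Eq. (10) at $x$ and at $w_{0,J}$. By Eqs. (C2) and (C3),

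$$(1-C\sqrt\phi)\sum_{i\in T}h_i^2\le(E-R_\infty+o(1))\,k\le(E\phi/c+o(1))\,k. \tag{C8}$$

*Step 4: the case $\phi=0$.* By Eq. (C7), the set $J$ agrees with $\{i\in S:w_{0,i}^2>D_\infty\}$ up to $o(k)$ indices. Hence $E=\mathcal E(f)$, and Eq. (C3) gives $R_\infty=\mathcal E(f)$. This contradicts Eq. (C6).

*Step 5: the case $\phi>0$.* Averaging Eq. (C8) over $T$ gives

$$D_\infty\le\mathcal E(f)/c+C\sqrt\eta .$$

On the other hand, $S\setminus J$ contains at least $(\sqrt\eta-o(1))k$ indices with $|w_{0,i}|\ge t(f+\sqrt\eta)$. By Eq. (C7), half of them satisfy $|h_i-w_{0,i}|\le C\eta^{1/4}$. Using Eq. (8), we find

$$\sqrt{D_\infty}\ge\sqrt{\mathcal E(f+\sqrt\eta)/c_*}-C\eta^{1/4}.$$

The function $\mathcal E$ is uniformly continuous and is bounded away from zero on $[0,f_1]$. Since $c>c_*$, the last two bounds are incompatible for small $\eta$. ∎

**Rates of the good moves.** Choose $\eta$, then $\zeta$, and then $a$, to meet the conditions above. Let $p(w,\Gamma)$ be the joint prior density. In one move, its factor that does not depend on $w$ changes by a ratio bounded above and below independently of $N$. Every precision $\lambda_j^{-2}$ with $j\ne i$ changes by a factor $1+O(1/N)$, and $\lambda_i^{-2}$ remains bounded. Therefore

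$$\Big|\ln\frac{p(w,\Gamma')}{p(w,\Gamma)}\Big|\le C_\rho\Big(1+w_i^2+\frac1N\sum_j\frac{w_j^2}{\lambda_j^2}\Big).$$

Under $\mu_\Gamma$, the sum over $j$ has mean $N-M+Q=O(N)$. By Eq. (C5), the mean of $w_i^2$ is at most $C/\zeta$ for all but $\zeta k/2$ indices. For the remaining good moves, Jensen's inequality gives

$$W(\Gamma,\Gamma')=\frac1N\,\mathbb E_{\mu_\Gamma}\frac{p(w,\Gamma')}{p(w,\Gamma)+p(w,\Gamma')}\ge\frac1{C_\rho N},$$

after enlarging $C_\rho$. Finally, there are at most $2^N$ states, and the logarithm of each weight in Eq. (11) is $O(N)$. Hence $\min\varpi\ge e^{-C_\rho N}$. This proves part (a) and completes the proof of Proposition 4. ∎
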